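\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}

\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\Err{{\mathcal E}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}

\title{The Minimax Error of Estimating LLM Self-Consistency\\ in Any Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
Voting over repeated calls is a standard way to stabilize a large language model (LLM) \cite{wang}, so it is useful to know how often a single call disagrees with the model's most probable answer. Nowak \cite{nowak} estimates this \emph{self-consistency error} from $n$ calls on each of $m$ random prompts and bounds the mean squared error by $\frac{1}{8m}+\frac{1}{\pi n}+\frac{1}{2nm}$. With a budget of $B=mn$ calls, the best value of this bound is about $1/\sqrt{2\pi B}$. This note determines the smallest worst-case error that any allocation and any estimator can achieve. If all calls are submitted at once, as in \cite{nowak}, it is
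$$(1+o(1))\,\frac{\log B\,\log\log B}{2B}\ .$$
Each further round of calls replaces the factor $\log\log B$ by its logarithm and leaves the constant $1/2$ unchanged.

The same quantity is studied as the Bayes error under repeated labeling \cite{ishida,ushio} and as a nested expectation with a kink. Multilevel Monte Carlo \cite{giles} gives mean squared error $O(\log^2B/B)$ for such expectations; see, e.g., \cite{sen}. The closest work is by Dewasurendra \cite{dew1,dew2}, cited here through the account of Nguyen \cite{nguyen}, who develops it further. It gives upper and lower bounds of matching order for preassigned sampling and for fully adaptive sampling. The orders at these two extremes, $\log B\log\log B/B$ and $\log B/B$, are therefore not claimed here. What this note adds is the exact constant for one round, the rate and exact constant for every fixed number of rounds, and bounds uniform in the number of rounds, which show how many are needed to match full adaptivity. Iterated logarithms are known to govern batched identification problems \cite{agarwal,peng}; here they appear in an estimation problem.
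\medskip

Let $p(x)$ be the probability of a positive response to a binary prompt $x$, with independent responses across calls. For prompts drawn from a distribution $q$, the target is
$$\Err \ := \ \E_{x\sim q}\big[\min\{p(x),1-p(x)\}\big] \ = \ \frac{1-\E|\mu(x)|}{2}\ , \qquad \mu(x):=2p(x)-1\ .$$
We code responses as $\pm1$, so their mean is $\mu(x)$. An \emph{$r$-round procedure} draws prompts independently from $q$ and submits at most $r$ lists of calls, with at most $B$ calls in total. Each list may contain new and previously used prompts, and may depend on private randomness and on all responses to earlier lists. Like the estimator in \cite{nowak}, a procedure uses the responses and not the text of the prompts. Define
$$R_r(B)\ :=\ \inf\ \sup\ \E[(\Err-\widehat\Err)^2]\ ,$$
where the infimum is over $r$-round procedures and the supremum is over all laws of $p(x)$. Finite prompt domains give the same supremum. Indeed, the risk depends only on $\Err$ and the first $B$ moments of $p(x)$, and by Carath\'eodory's theorem a finitely supported law matches these. With natural logarithms, put
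$$L:=\log B\ ,\qquad \lambda_0:=L\ ,\qquad \lambda_{j+1}:=\max\{1,\log\lambda_j\}\ ,\qquad \lambda:=\lambda_r\ .$$

We now describe the estimator when $\lambda>1$. (If $\lambda_r=1$, use only $r'$ rounds, where $r'$ is the last index with $\lambda_{r'}>1$.) For $t=1,\dots,r$ let
$$a_t:=\lambda_{r+1-t}\ ,\qquad k_t:=2a_t+2\sqrt{a_t}\ ,$$
so that $a_1=\lambda$, $a_{t+1}=e^{a_t}$ and $a_r=\log L$. For an absolute constant $C_0$ fixed in the proof, set
$$m:=\Big\lfloor\frac{B}{(2\lambda+C_0\sqrt\lambda)L}\Big\rfloor\ ,\qquad N:=\frac BL\ .$$
Draw $m$ prompts. Give the $i$th the \emph{depth} $J_i:=\min\{N,m/U_i\}$, where the $U_i$ are independent and $U_i$ is uniform on $(i-1,i)$.

Consider one prompt, of depth $J$. Let $Y_1,Y_2,\dots$ be a sequence of responses to it, with running means $\bar Y_n$. For real $s\geq1$ define
$$V_t(s):=\sqrt s\ \bar Y_{\lceil k_ts\rceil}\ ,$$
$$D(s):=\sgn V_1(s)\cdot\one\Big\{|V_1(s)|\geq\sqrt{k_r}\ \text{ or }\ \min_{t\leq r}|V_t(s)|\geq1\Big\}\ .$$
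Thus $D(s)$ tests whether $|\mu|\geq1/\sqrt s$ and, if so, reports the sign of $\mu$. Call $s$ \emph{open after round $t$} if $|V_1(s)|<\sqrt{k_r}$ and $|V_1(s)|,\dots,|V_t(s)|\geq1$. Let $J^{(t)}$ be the supremum of the open $s\in[1,J]$, or $0$ if there are none.

Round $1$ collects $Y_1,\dots,Y_{\lceil k_1J\rceil}$, together with $\lceil\sqrt{k_1}\,J\rceil$ separate responses whose average is denoted $\widehat\mu$. Round $t+1$ extends the sequence $Y$, if necessary, to length $\lceil k_{t+1}J^{(t)}\rceil$. These calls determine the step function $D$ on $[1,J]$. Put
$$A(j):=jD(j)-\int_1^jD(s)\,ds\ ,\qquad W:=\widehat\mu\,A(J)\ .$$
All prompts are processed in parallel, and the estimate is
\begin{equation}\label{eq:est}
\widehat\Err\ :=\ \frac12-\frac1{2m}\sum_{i=1}^mW_i\ .
\end{equation}
If a round would take the total above $B$ calls, the procedure stops instead and returns $1/4$.

\begin{thm}\label{thm:main}
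There are absolute constants $C$ and $B_0$ such that, for all integers $B\geq B_0$ and $r\geq1$,
$$\Big(1+\frac C{\sqrt{\lambda_r}}\Big)^{-1}\frac{\lambda_r\log B}{2B}\ \leq\ R_r(B)\ \leq\ \Big(1+\frac C{\sqrt{\lambda_r}}\Big)\frac{\lambda_r\log B}{2B}\ .$$
The procedure above attains the upper bound. The lower bound holds even for procedures with arbitrarily many rounds, provided each prompt is queried in at most $r$ of them.
\end{thm}
For every fixed $r$, and more generally whenever $\lambda_r\to\infty$, the two bounds are asymptotically equal. In particular,
$$R_1(B)\sim\frac{\log B\,\log\log B}{2B}\ ,\qquad R_2(B)\sim\frac{\log B\,\log\log\log B}{2B}\ .$$
Let $\log^*B$ be the number of logarithms needed to bring $B$ to at most $1$. Since the theorem is uniform in $r$, the fully adaptive order $\log B/B$ is attainable if and only if $r\geq\log^*B-O(1)$.

The equal split $m,n\propto\sqrt B$ is replaced by a harmonic one, in which the $i$th prompt receives roughly $B/(i\log B)$ calls in the first round. To see where the constant comes from, imagine that the tests never err and that $\mu^2\geq1/N$. For a prompt with a random index, $\mu A(J)$ then equals $1/|\mu|$ with probability $\mu^2$ and is otherwise zero. Its mean is $|\mu|$ and its second moment is $1$, which suggests an error of $1/(4m)$. The average depth is about $\log B$, and $2\lambda_r$ calls per unit of depth keep the false alarm rate below $1/\log B$. Hence $m\approx B/(2\lambda_r\log B)$.

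Several ingredients are borrowed. The statistic $A$ is a continuous form of the randomized telescoping sum of Rhee and Glynn \cite{rhee}. Screening in stages is the idea behind distilled sensing \cite{haupt} and the algorithm of \cite{agarwal}. Screening by distance to the kink appears in \cite{dew2,nguyen}, as does the multiscale family of alternatives used below. The reduction from many prompts to one follows Lee and Valiant \cite{lee}, here in terms of Fisher information. The exact constant and the dependence on $r$ come from the bounds \eqref{eq:second}, \eqref{eq:cost} and \eqref{eq:power}.
\bigskip

\begin{proof}
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $B$ exceeds a large absolute constant. We have $1\leq\lambda\leq\log L$. When $\lambda>1$ we also have $a_{t+1}\geq a_t+1$, hence $r\leq\log L$, and $4<k_t\leq4a_t$.

We begin with the upper bound. It suffices to treat $\lambda>1$, because otherwise $1<\lambda_{r'}\leq e$ and the bound for $r'$ rounds implies the claim with a larger $C$. Fix a prompt with mean $\mu$. Changing the sign of all responses changes neither $W$ nor the number of calls, so assume $\mu\geq0$. Let the depth $J$ be independent of the responses, with law equal to the average of the laws of $J_1,\dots,J_m$. Then $\PP(J\geq s)=1/s$ for $1\leq s\leq N$. That is, $J$ has density $j^{-2}$ on $[1,N)$ and an atom of mass $1/N$ at $N$.

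\medskip\noindent\emph{Errors of the tests.}
By Hoeffding's lemma, $\exp(\pm yn(\bar Y_n-\mu)-ny^2/2)$ is a supermartingale. The maximal inequality for nonnegative supermartingales gives, for $y\geq0$ and $n_0>0$,
\begin{equation}\label{eq:max}
\PP\big(|\bar Y_n-\mu|\geq y\text{ for some }n\geq n_0\big)\ \leq\ 2e^{-n_0y^2/2}\ .
\end{equation}
Write $u:=\mu^{-2}\in[1,\infty]$, let $\|\cdot\|$ denote the $L^2$ norm over the responses, and put $\Delta(s):=\|D(s)-\one\{s\geq u\}\|$. Let $v=\mu\sqrt s$. If $v<1$, then $D(s)\neq0$ requires $|V_1(s)-v|\geq\sqrt{k_r}\,(1-v)$ or $|V_r(s)-v|\geq1-v$. If $v\geq1$, then $D(s)\neq1$ requires $V_t(s)<1$ for some $t$. So \eqref{eq:max} gives
\begin{equation}\label{eq:test}
\Delta(s)^2\ \leq\ \begin{cases}4e^{-k_r(1-v)^2/2}\ ,&v<1\ ,\\ 8e^{-k_1(v-1)^2/2}\ ,&v\geq1\ .\end{cases}
\end{equation}

\medskip\noindent\emph{Bias.}
Averaging over $J$,
$$\E[A(J)]=\int_1^N\frac{\E[D(j)]}{j}\,dj+\E[D(N)]-\int_1^N\frac{\E[D(s)]}{s}\,ds=\E[D(N)]\ .$$
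Given $J$, the average $\widehat\mu$ is unbiased and independent of $A(J)$. Hence $\E[W]=\mu\,\E[D(N)]$. Let $v=\mu\sqrt N$. Then $|\E[W]-\mu|$ is at most $2/\sqrt N$ if $v<1$, and at most $v\Delta(N)/\sqrt N$ if $v\geq1$. By \eqref{eq:test},
\begin{equation}\label{eq:bias}
|\E[W]-\mu|\ \leq\ C/\sqrt N\ .
\end{equation}

\medskip\noindent\emph{Second moment.}
We show that
\begin{equation}\label{eq:second}
\E[W^2]\ \leq\ 1+C/\sqrt\lambda\ .
\end{equation}
We split according to the value of $J$, using
$$\E[W^2\mid J=j]\ \leq\ \Big(\mu^2+\frac1{\sqrt{k_1}\,j}\Big)\|A(j)\|^2\ .$$

First let $j\geq u$. Then
$$A(j)=uD(j)+(j-u)(D(j)-1)-\int_1^j\big(D(s)-\one\{s\geq u\}\big)\,ds\ .$$
Substituting $s=uv^2$ in \eqref{eq:test} shows that both $\sup_{s\geq u}(s-u)\Delta(s)$ and $\int_1^\infty\Delta(s)\,ds$ are at most $Cu/\sqrt{k_1}$. By Minkowski's inequality, $\|A(j)\|\leq(1+C/\sqrt{k_1})u$. Since $\PP(J\geq u)\leq1/u$, the event $\{J\geq u\}$ contributes at most $1+C/\sqrt{k_1}$ to $\E[W^2]$.

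Next let $j=N<u$. For $s\leq N$ we have $\mu\sqrt s\leq\sqrt{s/N}$, so
$$\|A(N)\|\ \leq\ N+\int_0^N2e^{-k_r(1-\sqrt{s/N})^2/4}\,ds\ \leq\ (1+C/\sqrt{k_1})N\ .$$
The event $\{J=N<u\}$ therefore contributes at most $1+C/\sqrt{k_1}$ as well. For a given $\mu$, only one of these first two events is possible.

Finally let $j<\min\{u,N\}$. Here \eqref{eq:test} gives $\|A(j)\|^2\leq16j^2e^{-k_r(1-\mu\sqrt j)^2/2}$, so the contribution is at most
$$16\int_1^{\min\{u,N\}}\Big(\mu^2+\frac1{\sqrt{k_1}\,j}\Big)e^{-k_r(1-\mu\sqrt j)^2/2}\,dj\ .$$
Put $v=\mu\sqrt j$. The term with $\mu^2$ is at most $32\int_0^1ve^{-k_r(1-v)^2/2}\,dv\leq C/\sqrt{k_1}$. For the other term, we integrate the exponential against $dj/j$ over three ranges. Where $v\leq1/k_r$, the exponential is at most $e^{1-k_r/2}\leq e/L$, and $\int_1^Ndj/j\leq L$. The range $1/k_r<v\leq1/2$ gives at most $2e^{-k_r/8}\log k_r\leq C$. The range $1/2<v<1$ gives at most $\log4$. So this term is also at most $C/\sqrt{k_1}$, and \eqref{eq:second} follows.

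\medskip\noindent\emph{Number of calls.}
Let $T$ be the number of calls requested for the prompt. We show that, for an absolute constant $C_1$,
\begin{equation}\label{eq:cost}
\E[T]\ \leq\ (2\lambda+C_1\sqrt\lambda)L\ .
\end{equation}
Since $J^{(t)}$ is either zero or at least $1$,
$$T\ \leq\ (k_1+\sqrt{k_1})J+2+2\sum_{t<r}k_{t+1}J^{(t)}\ .$$
Also $\E[J]=1+\log N\leq L$. It remains to show that the sum has mean at most $CL$.

Fix $t<r$, let $\rho=1+1/k_t$, and let $b$ range over the grid points $1,\rho,\rho^2,\dots$ in $[1,N]$. There are at most $Ck_tL$ of them. Let $O_b$ be the event that some $s\in[b,\rho b]$ is open after round $t$. This event is defined by the infinite sequence $Y$ and is independent of $J$. Since $J^{(t)}\leq\sum_b\rho b\,\one\{J\geq b\}\one_{O_b}$, we have $\E[J^{(t)}]\leq2\sum_b\PP(O_b)$.

If $\mu\sqrt{\rho b}\leq1/k_t$, then $O_b$ requires $|\bar Y_n-\mu|\geq(1-1/k_t)/\sqrt{\rho b}$ for some $n\geq k_tb$. By \eqref{eq:max}, $\PP(O_b)\leq2e^{-(k_t-3)/2}$. If $\mu\sqrt b\geq2\sqrt{k_r}$, then $O_b$ requires $|\bar Y_n|\leq\mu/2$ for some $n\geq k_1b$. In this case $\PP(O_b)\leq2e^{-k_1b\mu^2/8}\leq4/(b\mu^2)$, and these terms sum to at most $Ck_t$. At most $Ck_t\log k_r$ grid points fall in neither case. Therefore
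$$\E[J^{(t)}]\ \leq\ Ck_t\big(Le^{-k_t/2}+\log k_r\big)\ .$$
Using $k_{t+1}\leq4e^{a_t}$ and $a_{t+1}\geq a_t+1$,
$$\sum_{t<r}k_{t+1}\E[J^{(t)}]\ \leq\ CL\sum_{t<r}a_te^{-\sqrt{a_t}}+C(\log L)^4\ \leq\ CL\ .$$
This proves \eqref{eq:cost}.

\medskip\noindent\emph{The budget and the upper bound.}
The law of $J$ does not depend on $m$, so we may take $C_0=C_1+1$. Let $T_i$ and $W_i$ refer to the $i$th prompt in a run that ignores the budget. By \eqref{eq:cost}, $\sum_i\E[T_i]\leq B-cB/\sqrt\lambda$. The $T_i$ are independent. Since $m\leq N$, they satisfy $0\leq T_i\leq3k_rJ_i\leq6k_rN/i$. Hoeffding's inequality gives
$$\PP\Big(\sum_iT_i>B\Big)\ \leq\ \exp\Big(-\frac{cB^2}{\lambda k_r^2N^2}\Big)\ \leq\ \exp\Big(-\frac{cL^2}{(\log L)^3}\Big)\ \leq\ \frac1B\ .$$
Outside this event the procedure returns \eqref{eq:est}. The $W_i$ are independent, and \eqref{eq:bias} and \eqref{eq:second} are uniform in $\mu$. So $\frac1m\sum_iW_i$ estimates $\E|\mu(x)|$ with bias at most $C/\sqrt N$ and variance at most $m^{-2}\sum_i\E[W_i^2]\leq(1+C/\sqrt\lambda)/m$. It follows that
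$$\E[(\Err-\widehat\Err)^2]\ \leq\ \frac{1+C/\sqrt\lambda}{4m}+\frac CN+\frac1B\ \leq\ \Big(1+\frac C{\sqrt\lambda}\Big)\frac{\lambda L}{2B}\ .$$

\medskip
We turn to the lower bound, now allowing any $\lambda\geq1$, and again start with one prompt. Let $P_*$ be the law of independent fair signs $Y_1,Y_2,\dots$, with expectation $\E_*$, and let $S_n=Y_1+\dots+Y_n$. For $0<h\leq1$, let $Q_h$ be the law of the responses when $\mu=\pm\tanh h$ with a fair random sign. Its likelihood ratio with respect to $P_*$ after $n$ responses is the $P_*$-martingale
$$G_n=G_n(h):=\frac{\cosh(hS_n)}{(\cosh h)^n}\ .$$
It satisfies
\begin{equation}\label{eq:step}
G_{n+1}=G_n(1+d_nY_{n+1})\ ,\qquad d_n:=\tanh(h)\tanh(hS_n)\ ,\qquad |d_n|\leq\tfrac45\ .
\end{equation}
We will also use $h^2/4\leq\log\cosh h\leq h^2/2$.

\medskip\noindent\emph{A bound for all stopping times.}
Let $f(g):=(g-1)^2/(g+1)$ for $g\geq0$. This function is convex, with $f''(g)=8/(1+g)^3$. We claim that every bounded stopping time $\tau$ satisfies
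\begin{equation}\label{eq:stop}
\int_0^1\E_*[f(G_\tau(h))]\,\frac{dh}{h^3}\ \leq\ C\,\E_*[\tau]\ .
\end{equation}
By \eqref{eq:step} and Taylor's theorem,
$$\E_*[f(G_{n+1})-f(G_n)\mid Y_1,\dots,Y_n]\ \leq\ Ch^2\tanh^2(hS_n)\min\{G_n,1/G_n\}\ .$$
Since $f(G_0)=0$, summing over $n<\tau$ reduces \eqref{eq:stop} to the pointwise bound
$$\int_0^1\tanh^2(hS_n)\min\{G_n,1/G_n\}\,\frac{dh}h\ \leq\ C\ .$$
We may assume $z:=|S_n|>0$. The range $h\leq1/z$ contributes at most $1/2$, and the range $z/n\leq h\leq8z/n$ at most $\log8$. If $h<z/n$, then $G_n\geq\frac12e^{hz-nh^2/2}\geq\frac12e^{hz/2}$. If $h>8z/n$, then $G_n\leq e^{hz-nh^2/4}\leq e^{-hz}$. So the remaining range contributes at most $\int_{1/z}^\infty2e^{-hz/2}\,dh/h\leq C$. This proves \eqref{eq:stop}.

\medskip\noindent\emph{A bound for $r$ batches.}
An \emph{$r$-batch rule} is a sequence of bounded stopping times $1\leq\tau_1\leq\dots\leq\tau_r=\tau$ in which $\tau_1$ is constant and $\tau_{t+1}$ is determined by the first $\tau_t$ responses. Let $K:=Le^{-\sqrt{\log L}}$. We claim that every such rule satisfies
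\begin{equation}\label{eq:power}
\int_0^1Q_h\big(G_\tau(h)>K\big)\,\frac{2\,dh}{h^3}\ \leq\ \Big(1+\frac C{\sqrt\lambda}\Big)\frac{\tau_1}{2\lambda}+\frac C{\lambda^3}\,\E_*[\tau]\ .
\end{equation}
If $\lambda<4$ this follows from \eqref{eq:stop}, because $Q_h(G_\tau>K)=\E_*[G_\tau\one\{G_\tau>K\}]$ and $g\leq6f(g)$ for $g\geq2$.

Suppose $\lambda\geq4$, and put $\gamma_t:=a_t-\sqrt{a_t}\geq a_t/2$, so that $K=e^{\gamma_r}$. If $G_\tau>K$, there is a first $t$ with $G_{\tau_t}>e^{\gamma_t}$. Hence one of the following events occurs:
\begin{align*}
F_1&:=\{G_{\tau_1}>e^{\gamma_1}\}\ ,\\
F_t&:=\{G_{\tau_{t-1}}\leq e^{\gamma_{t-1}},\ h^2\tau_t>\gamma_t/2\}\ ,&&2\leq t\leq r\ ,\\
F_t'&:=\{G_{\tau_t}>e^{\gamma_t},\ h^2\tau_t\leq\gamma_t/2\}\ ,&&2\leq t\leq r\ .
\end{align*}
On $F_t$ the rule takes a long batch after weak evidence. On $F_t'$ it obtains strong evidence from few calls.

For $F_1$, write $n=\tau_1$ and $y=nh^2/2$. By symmetry we may compute under $\mu=\tanh h$. Since $h\tanh h-\log\cosh h\leq h^2/2$, we have $\log G_n\leq h|S_n-n\mu|+y$. For $y<\gamma_1$, Hoeffding's inequality then gives $Q_h(F_1)\leq2e^{-(\gamma_1-y)^2/(4y)}$. Change variables from $h$ to $y$, and substitute $y=\gamma_1/(1+z)$ on the range $y<\gamma_1$. This yields
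$$\int_0^1Q_h(F_1)\,\frac{2\,dh}{h^3}\ \leq\ \frac n{2\gamma_1}\Big(1+2\int_0^\infty e^{-\frac{\gamma_1z^2}{4(1+z)}}\,dz\Big)\ \leq\ \Big(1+\frac C{\sqrt\lambda}\Big)\frac{\tau_1}{2\lambda}\ .$$

For $t\geq2$, the event $F_t$ is determined by the first $\tau_{t-1}$ responses. Changing measure at that time gives $Q_h(F_t)\leq e^{\gamma_{t-1}}P_*(h^2\tau>\gamma_t/2)$. Since $\gamma_t\geq e^{a_{t-1}}/2$,
$$\int_0^1Q_h(F_t)\,\frac{2\,dh}{h^3}\ \leq\ \frac{2e^{\gamma_{t-1}}}{\gamma_t}\,\E_*[\tau]\ \leq\ 4e^{-\sqrt{a_{t-1}}}\,\E_*[\tau]\ .$$

For $F_t'$, let $\sigma$ be the first time that $G_n\geq2$. By \eqref{eq:step}, $G_\sigma\leq4$ when $\sigma$ is finite. Under $Q_h$ the conditional mean of $G_{n+1}/G_n$ is $1+d_n^2\leq e^{h^2}$, so $G_ne^{-nh^2}$ is a $Q_h$-supermartingale. On $F_t'$ we have $\sigma\leq\tau_t\leq\tau$, and this supermartingale exceeds $e^{\gamma_t/2}$ at time $\tau_t$. The maximal inequality, applied from time $\sigma$, gives
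$$Q_h(F_t')\ \leq\ 4e^{-\gamma_t/2}\,Q_h(\sigma\leq\tau)\ \leq\ 16e^{-\gamma_t/2}\,P_*(\sigma\leq\tau)\ \leq\ 48e^{-\gamma_t/2}\,\E_*[f(G_\tau)]\ .$$
The last step uses that $f(G_n)$ is a nonnegative $P_*$-submartingale and $f(G_\sigma)\geq1/3$. By \eqref{eq:stop}, the integral of $Q_h(F_t')$ against $2\,dh/h^3$ is at most $Ce^{-a_t/4}\,\E_*[\tau]$.

Since $a_t\geq\lambda+t-1$, the contributions of all $F_t$ and $F_t'$ with $t\geq2$ sum to at most $C\lambda^{-3}\E_*[\tau]$. This proves \eqref{eq:power}.

\medskip\noindent\emph{A family of prompt distributions.}
Set
$$\epsilon:=\frac{L^2}{\sqrt B}\ ,\qquad H:=\log\frac1\epsilon=\frac L2-2\log L\ ,\qquad w:=\frac{1-1/(2\lambda)}{H}\ ,\qquad\theta_0:=\frac\epsilon L\ .$$
For $|\theta|\leq\theta_0$, give $h$ the sub-probability density $w(1+\theta/h)/h$ on $[\epsilon,1]$, and let $\mu=\pm\tanh h$ with a fair sign. Put the remaining mass
$$\eta_\theta\ =\ \frac1{2\lambda}-\theta w\Big(\frac1\epsilon-1\Big)\ \geq\ \frac1{4\lambda}$$
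at $\mu=0$. Write $\E_\theta$ for expectation under this law. The target $\Err$ is affine in $\theta$ with slope $-\beta/2$. Since $\tanh h\geq h-h^3/3$,
\begin{equation}\label{eq:slope}
\beta\ =\ w\int_\epsilon^1\frac{\tanh h}{h^2}\,dh\ \geq\ w\Big(H-\frac16\Big)\ \geq\ \Big(1+\frac C\lambda\Big)^{-1}.
\end{equation}
The likelihood ratio with respect to $P_*$ of $n$ responses to one random prompt, and its derivative in $\theta$, are
$$\Phi_n:=\eta_\theta+w\int_\epsilon^1\Big(1+\frac\theta h\Big)G_n\,\frac{dh}h\ ,\qquad\Psi_n:=w\int_\epsilon^1(G_n-1)\,\frac{dh}{h^2}\ .$$

\medskip\noindent\emph{Information from one prompt.}
We show that every $r$-batch rule satisfies
\begin{equation}\label{eq:info}
\E_\theta\Big[\Big(\frac{\Psi_\tau}{\Phi_\tau}\Big)^2\Big]\ =\ \E_*\Big[\frac{\Psi_\tau^2}{\Phi_\tau}\Big]\ \leq\ \kappa\,\E_\theta[\tau]\ ,\qquad\kappa:=\frac{1+C/\sqrt\lambda}{2\lambda L}\ .
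\end{equation}
Write $G=G_\tau(h)$ and $\Psi_\tau=w(X+Z)$, where
$$X:=\int_\epsilon^1(G-K)_+\,\frac{dh}{h^2}\ ,\qquad Z:=\int_\epsilon^1(\min\{G,K\}-1)\,\frac{dh}{h^2}\ .$$
We have $\Phi_\tau\geq(1-1/L)\,w\int_\epsilon^1G\,dh/h+1/(4\lambda)$. Two applications of the Cauchy--Schwarz inequality give
\begin{align}
\frac{\Psi_\tau^2}{\Phi_\tau}\ &\leq\ \frac{wX^2}{(1-1/L)\int_\epsilon^1G\,dh/h}+4\lambda w^2Z^2\nonumber\\
&\leq\ \frac w{1-1/L}\int_\epsilon^1G\,\one\{G>K\}\,\frac{dh}{h^3}+4\lambda w^2Z^2\ .\label{eq:split}
\end{align}
The mean of the first term is controlled by \eqref{eq:power}, so it remains to bound $Z$.

Since $G\geq e^{-\tau h^2/2}$, we have $(1-G)_+\leq\min\{1,\tau h^2\}$. The negative part of the integrand of $Z$ thus integrates to at most $2\sqrt\tau$. The positive part vanishes if $z:=|S_\tau|$ is zero, so let $z>0$. For $h\leq1/z$ we have $G-1\leq\cosh(hz)-1\leq h^2z^2$, and this range contributes at most $z$. The range $h\geq K/z$ also contributes at most $z$. The range between them has $dh/h$ measure at most $\log K$, and $(\min\{G,K\}-1)_+^2\leq2Kf(G)$. Applying Cauchy--Schwarz on that range, we obtain
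$$Z^2\ \leq\ C\Big(\tau+S_\tau^2+K\log K\int_0^1f(G)\,\frac{dh}{h^3}\Big)\ .$$
By Wald's identity $\E_*[S_\tau^2]=\E_*[\tau]$ and \eqref{eq:stop}, $\E_*[Z^2]\leq CK\log K\,\E_*[\tau]$. Since $w\leq C/L$ and $\lambda\leq\log L$,
$$4\lambda w^2\,\E_*[Z^2]\ \leq\ \frac{C\lambda\,e^{-\sqrt{\log L}}\log L}{L}\,\E_*[\tau]\ \leq\ \frac C{\lambda^3L}\,\E_*[\tau]\ .$$
Also $w/(1-1/L)\leq(2/L)(1+C/\lambda)$. Taking expectations in \eqref{eq:split} and using \eqref{eq:power},
$$\E_*\Big[\frac{\Psi_\tau^2}{\Phi_\tau}\Big]\ \leq\ \Big(1+\frac C{\sqrt\lambda}\Big)\frac{\tau_1}{2\lambda L}+\frac C{\lambda^3L}\,\E_*[\tau]\ .$$
Finally, $\tau_1\leq\E_\theta[\tau]$, and the atom at $\mu=0$ gives $\E_*[\tau]\leq4\lambda\,\E_\theta[\tau]$. This proves \eqref{eq:info}.

\medskip\noindent\emph{Information from all prompts.}
Take any procedure that makes at most $B$ calls and queries each prompt in at most $r$ rounds. Number the prompts $1,\dots,B$ in order of first use, and generate their independent response sequences in advance. Let $\tau^{(i)}$ be the number of responses read from sequence $i$. Include the private randomness in the transcript. The likelihood ratio of the transcript with respect to fair responses is then $\prod_i\Phi^{(i)}_{\tau^{(i)}}$, and its score is
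$$\sum_i\xi_i\ ,\qquad\xi_i:=\Psi^{(i)}_{\tau^{(i)}}\big/\Phi^{(i)}_{\tau^{(i)}}\ .$$

Since $\Psi_n$ is a $P_*$-martingale with $\Psi_0=0$, the ratio $\Psi_n/\Phi_n$ is a mean-zero martingale under $\theta$. Reveal the calls one at a time. By the product form of the likelihood, the conditional law of the next response to a prompt depends only on the earlier responses to that prompt. So the $\xi_i$ are terminal values of martingales in a common filtration, no two of which move at the same step. They are therefore orthogonal, and the Fisher information of the transcript is $I(\theta)=\sum_i\E_\theta[\xi_i^2]$.

Now fix $i$, and condition on the private randomness and on the entire sequences of all other prompts. These are independent of sequence $i$. Under this conditioning, either prompt $i$ is never queried and $\xi_i=0$, or its first batch has a fixed size and each later batch size is determined by its own earlier responses. In the second case it is read by an $r$-batch rule, so \eqref{eq:info} applies. Averaging and summing over $i$ gives
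$$I(\theta)\ \leq\ \kappa\sum_i\E_\theta[\tau^{(i)}]\ \leq\ \kappa B\ .$$

We finish with the van Trees inequality \cite{gill}. For the prior density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$, it states that any estimator of an affine function of $\theta$ with slope $\alpha$ has Bayes mean squared error at least $\alpha^2/(\sup_\theta I(\theta)+\pi^2/\theta_0^2)$. Its regularity conditions hold because the likelihood ratio is one of finitely many polynomials in $\theta$, each positive on $[-\theta_0,\theta_0]$. Using \eqref{eq:slope} and $\theta_0^2=L^2/B$,
$$\sup_\theta\E_\theta[(\Err-\widehat\Err)^2]\ \geq\ \frac{\beta^2/4}{\kappa B+\pi^2B/L^2}\ \geq\ \Big(1+\frac C{\sqrt\lambda}\Big)^{-1}\frac{\lambda L}{2B}\ ,$$
which is the lower bound.
\end{proof}

\paragraph{Possible Extensions.}
Two extensions need no new argument. (i) The upper bound uses only that the responses to a prompt are iid in $[-1,1]$. So Theorem~\ref{thm:main} also holds for \emph{graded} responses in $[0,1]$, with $p(x)$ their mean. (ii) The lower bound holds for procedures with any bounded number of calls whose \emph{expected} number of calls is at most $B$ under every law. The theorem does not identify the leading constant when $\lambda_r$ stays bounded, and it does not treat multi-class answers or correlated calls. Its relative error $C/\sqrt{\lambda_r}$ also decays very slowly, so choosing between designs at practical budgets would require the second-order term.

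\end{document}
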